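# Testing convex hypotheses when the covariance is unknown

Claude

*Autonomous unpublished manuscript*

**MSC 2020 subject classifications:** 62F03, 62H15, 62C20.
**Keywords and phrases:** Hypothesis testing, convex optimization, covariance matrices, minimax risk.

Goldenshluger, Juditsky and Nemirovski [8] (GJN below) showed that in the Gaussian location, Poisson and discrete models, testing two convex hypotheses is essentially no harder than testing their closest pair. Agarwal [1] considered convex sets of mean parameters in more general exponential families, and obtained upper and lower bounds that differ by a condition number. He asked whether the test could be improved by successive refinement, and whether the gap between the bounds could be narrowed.

We answer both questions for the Gaussian family with unknown mean and covariance, by determining the worst-case risk exponent up to universal constants. The closest pair does not govern the problem. Suppose the hypotheses are at Hellinger distance $\delta$ and lie in a Kullback–Leibler ball of radius $\Lambda$. Then the worst-case sample size, over all dimensions, is of order $\delta^{-2}+\sqrt\Lambda/\delta$. It is attained by solving a sequence of saddle-point problems, each steered by the data. Tests based on one quadratic detector need order $\Lambda/\delta^2$ observations.

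## 1. Setup

We observe $n$ independent copies of a Gaussian vector $\omega\in\mathbb R^d$. Put $z=(1,\omega)$. The sufficient statistic is $zz^\top$, and the mean parameter $x=\mathbb E zz^\top$ ranges over the set $\mathcal M$ of positive definite matrices with top left entry $1$. We write $P_x$ for the corresponding law. For centered vectors, a convex set of mean parameters is simply a convex set of covariance matrices.

Let $X,Y\subset\mathcal M$ be nonempty, convex and compact. We test $H_X$, that the parameter is in $X$, against $H_Y$, that it is in $Y$. The risk of a test is the sum of its two maximal error probabilities, and $\mathcal R_n(X,Y)$ is the infimum of the risk over all tests.

A *quadratic test* accepts $H_X$ when $\sum_i z_i^\top\phi z_i\le n\tau$, for a fixed symmetric $\phi$ and a fixed $\tau$. This is the form that the tests of [1, 8] take in our family. We write $\mathcal R_n^{\rm quad}(X,Y)$ for the infimum over quadratic tests.

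Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We denote by $\mathcal H(\delta,\kappa,\Lambda)$ the class of pairs $(X,Y)$, in all dimensions, that satisfy the following conditions.

- **(A1)** $h(P_x,P_y)\ge\delta$ for all $x\in X$ and $y\in Y$.
- **(A2)** For some $R\succ0$, we have $R\preceq x\preceq\kappa R$ for all $x\in X\cup Y$.
- **(A3)** For some $x_0\in\mathcal M$, we have $\mathrm{KL}(P_x\|P_{x_0})\le\Lambda$ for all $x\in X\cup Y$.

Either (A2) or (A3) may be dropped by making its parameter infinite. Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.** *Let $0<\delta\le1/10$, $\kappa\ge2$, $\Lambda\ge1$ and $n\ge1$. Define*
$$
\mathcal E=\frac{n\delta^2}{\min\{\kappa,\,1+\Lambda/n\}},\qquad 
\mathcal E_{\rm quad}=\frac{n\delta^2}{\min\{\kappa,\,1+\Lambda\}}.
$$
*With suprema taken over $\mathcal H(\delta,\kappa,\Lambda)$, we have:*

1. $c\,e^{-C\mathcal E}\le\sup\mathcal R_n(X,Y)\le C e^{-c\mathcal E}$.
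2. $c\,e^{-C\mathcal E_{\rm quad}}\le\sup\mathcal R^{\rm quad}_n(X,Y)\le C e^{-c\mathcal E_{\rm quad}}$.

*The lower bounds already hold for centered Gaussians.*

The same arguments give the following bounds in terms of the dimension.

**Theorem 2.** *Let $d\ge2$, $0<\delta\le1/10$ and $\kappa\ge 2$, and consider pairs $(X,Y)$ in dimension $d$.*

1. *Under* (A1) *and* (A2), $\ \mathcal R_n\le C\exp\big(-c\,n^2\delta^2/(n+d\ln\kappa)\big)$.
2. *For every $n$, some pair satisfying* (A1) *and* (A2) *with $\kappa=d$ has* $\ \mathcal R_n\ge c\exp\big(-C n^2\delta^2/(n+d)\big)$.
3. *If $n\ge Cd$, then* (A1) *alone implies* $\mathcal R_n\le Ce^{-cn\delta^2}$.

For polynomially conditioned hypotheses, the worst-case sample size at a small fixed risk is thus $\delta^{-2}+\sqrt d/\delta$, up to a factor $\sqrt{\ln d}$ in the second term. By comparison, estimating the law to accuracy $\delta$ takes order $d^2/\delta^2$ observations. Testing one covariance against all alternatives at distance $\delta$ takes order $d/\delta^2$ [3].

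The reduction to a closest pair goes back to Le Cam [11], for convex sets of probability measures. Our hypotheses are not closed under mixtures, so that theory does not apply. GJN need the cumulant generating function to be concave in the parameter. Polyanskiy and Wu [13], who study linear functionals, weaken this to concavity of the standard deviation. Both conditions fail here: the standard deviation of $\|\omega\|^2$ under $N(0,\Sigma)$ is $\sqrt2\|\Sigma\|_F$, which is not concave for $d\ge2$.

Juditsky and Nemirovski [9] and Cao et al. [4] construct quadratic detectors with computable risk bounds, but without a general optimality guarantee. In Agarwal's Proposition 1, the two exponents differ by the ratio of the smoothness and strong convexity constants of the log-partition function. On $I\preceq\Sigma\preceq\kappa I$, in the Frobenius norm, this ratio is of order $\kappa^2$. Theorem 1 shows that the correct dimension-free loss is $\kappa$, and that no test avoids it.

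We need some notation. Let $\langle A,B\rangle=\operatorname{tr}(AB)$, and let $\|A\|$ be the operator norm. For positive definite $q\times q$ matrices $x,y,R$, set
$$
\|\phi\|_x=\|x^{1/2}\phi x^{1/2}\|_F,\qquad s(x,y)=\|(x+y)^{-1/2}(y-x)(x+y)^{-1/2}\|_F,
$$
$$
D(x,R)=\langle R^{-1},x\rangle-\ln\det(R^{-1}x)-q\ \ge 0 .
$$
We will often use that $\|A\|_x\le\langle A,x\rangle$ when $A\succeq0$.

**Lemma 3.** *Let $x,y\in\mathcal M$, and let $\zeta=z^\top\phi z-\langle\phi,x\rangle$ with $\omega\sim P_x$.*

1. $D(x,y)=2\,\mathrm{KL}(P_x\|P_y)$.
2. *If $h(P_x,P_y)\ge\delta$ and $\delta\le1/2$, then $s(x,y)\ge\delta$.*
3. $\mathbb E\zeta^2\le2\|\phi\|_x^2$ *and* $\mathbb E\zeta^4\le15(\mathbb E\zeta^2)^2$. *Moreover,* $\ln\mathbb Ee^{t\zeta}\le2t^2\|\phi\|_x^2$ *whenever* $|t|\,\|\phi\|_x\le1/4$.

*Proof.* If $P_x=N(\mu,\Sigma)$, then $z=L(1,g)$ with $g$ standard Gaussian, where $L=\begin{pmatrix}1&0\\ \mu&\Sigma^{1/2}\end{pmatrix}$ and $x=LL^\top$.

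1. Both sides are invariant under invertible affine maps of $\omega$, so take $y=I$. Both sides then equal $\|\mu\|^2+\operatorname{tr}\Sigma-\ln\det\Sigma-d$.

2. Let $s_i$ be the eigenvalues of the matrix that defines $s=s(x,y)$. The eigenvalues of $x^{-1}y$ are $(1+s_i)/(1-s_i)$. Since $2h^2\le \mathrm{KL}$,
$$8h^2\le D(x,y)+D(y,x)=\sum_i\frac{4s_i^2}{1-s_i^2}.$$
If $s<\delta\le1/2$, this gives $h^2\le2s^2/3<\delta^2$.

3. Write $L^\top\phi L=\begin{pmatrix}*&b^\top\\ b&A\end{pmatrix}$, so that $\|A\|_F^2+2\|b\|^2\le\|\phi\|_x^2$. After rotating $g$, we may take $A=\operatorname{diag}(\lambda_i)$. Then
$$\ln \mathbb Ee^{t\zeta}=\sum_i\Big[-\tfrac12\ln(1-2t\lambda_i)-t\lambda_i+\frac{2t^2b_i^2}{1-2t\lambda_i}\Big].$$
For $|t\lambda_i|\le1/4$, the $i$th term is at most $2t^2\lambda_i^2+4t^2b_i^2$. Its second cumulant is $2\lambda_i^2+4b_i^2$, and its fourth is $48\lambda_i^4+192\lambda_i^2b_i^2\le12(2\lambda_i^2+4b_i^2)^2$. All three bounds follow. □

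## 2. Saddle-point certificates and guarantees for one detector

In this section and the next, $X$ and $Y$ may be any convex compact sets of positive definite $q\times q$ matrices such that
$$s(x,y)\ge\delta\qquad\text{for all }x\in X,\ y\in Y.\tag{1}$$
We denote the true parameter by $M$. We may assume that $q$ is as large as we like. Indeed, appending a deterministic identity block to the statistic, the parameters and $R$ preserves $s$, $D$ and (A2).

The difficulty is that the noise level $\|\phi\|_M$ of a detector depends on the unknown $M$. We therefore look for a detector whose margin also grows with $M$.

Fix $R\succ0$, an integer $K$ with $1\le K\le q$, and $\epsilon>0$. An *$(R,K,\epsilon)$-certificate* consists of symmetric matrices $\phi_1,\phi_2,\psi_1,\psi_2$ and a number $\tau$ such that, with $\phi=\phi_1+\phi_2$ and $\psi=\psi_1+\psi_2$,
$$\langle\phi+\epsilon\psi,x\rangle\le\tau\le\langle\phi-\epsilon\psi,y\rangle\qquad\text{for all }x\in X,\ y\in Y,\tag{2}$$
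$$-\psi_1\preceq\phi_1\preceq\psi_1,\qquad \phi_2R\phi_2\preceq\psi_2\preceq R^{-1},\qquad\langle\psi_2,R\rangle\ge K.\tag{3}$$
By a Schur complement, (3) is a system of linear matrix inequalities. Condition (2) involves only the support functions of $X$ and $Y$. Finding a certificate is therefore a convex feasibility problem.

The key fact is that certificates exist for every $R$, however poorly $R$ approximates $M$.

**Proposition 4.** *Under* (1), *an $(R,K,\epsilon)$-certificate exists whenever $\epsilon\le\delta/(3\sqrt K)$.*

*Proof.* Conjugating parameters by $R^{-1/2}$ and detectors by $R^{1/2}$, we may take $R=I$. Let $\mathcal F$ be the convex set defined by (3). It is nonempty, since we can take $\psi_2=I$ and the other three matrices zero. Consider the bilinear function
$$\Phi=\langle\phi,y-x\rangle-\epsilon\langle\psi,x+y\rangle .$$
It suffices to show that $\sup_{\mathcal F}\min_{X\times Y}\Phi>0$. As $X\times Y$ is compact, the minimax theorem [14] allows us to exchange the supremum and the minimum, and the outer minimum is then attained by lower semicontinuity. So we fix $(x,y)$ and find a point of $\mathcal F$ with $\Phi>0$.

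Put $\Delta=y-x$, $B=x+y$ and $W=B^{-1/2}\Delta B^{-1/2}$.

Suppose first that $\|W\|>\epsilon$. Then $|w^\top\Delta w|>\epsilon\,w^\top Bw$ for some vector $w$. Take $\phi_2=0$, $\psi_2=I$, $\psi_1=t\,ww^\top$ and $\phi_1=\pm\psi_1$, with the sign of $w^\top\Delta w$. Then $\Phi\to\infty$ as $t\to\infty$.

Suppose now that $\|W\|\le\epsilon$. Let $\Pi$ project onto $K$ eigenvectors of $B$ with the smallest eigenvalues, and let $b$ be the largest of these $K$ eigenvalues. Set
$$W'=(I-\Pi)W(I-\Pi),\qquad G=\sqrt b\,B^{-1/2}(I-\Pi).$$
Then $G$ is symmetric, $\|G\|\le1$, $G\Delta G=bW'$ and $GBG=b(I-\Pi)$. By (1),
$$\|W'\|_F^2\ge\|W\|_F^2-2\|\Pi W\|_F^2\ge\delta^2-2K\epsilon^2 .$$
Take $\phi_1=\psi_1=0$, $\phi_2=GW'G/(2\epsilon)$ and $\psi_2=\phi_2^2+\Pi$. Since $\|\phi_2\|\le1/2$ and $\phi_2\Pi=0$, this point lies in $\mathcal F$. Furthermore,
$$\langle\phi_2,\Delta\rangle=\frac{b\|W'\|_F^2}{2\epsilon},\qquad\langle\phi_2^2,B\rangle\le\frac{b\|W'\|_F^2}{4\epsilon^2},\qquad\langle\Pi,B\rangle\le Kb .$$
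Hence $\Phi\ge\frac{b}{4\epsilon}(\delta^2-6K\epsilon^2)>0$. □

The quality of a certificate at $M$ is controlled by two numbers,
$$a=\langle\psi_2,M\rangle>0\qquad\text{and}\qquad v=\|\phi_2\|_M^2 .$$
Writing $\phi_1=\frac12(\psi_1+\phi_1)-\frac12(\psi_1-\phi_1)$ shows that $\|\phi_1\|_M\le\langle\psi_1,M\rangle$. Therefore
$$\|\phi\|_M\le\max\{1,\sqrt v/a\}\,\langle\psi,M\rangle.\tag{4}$$
By (2), the margin at $M$ is at least $\epsilon\langle\psi,M\rangle$. So the signal-to-noise ratio is at least of order $\epsilon$ as soon as $v\le Ca^2$.

We next record how two changes of $R$ affect $D(M,R)$.

**Lemma 5.** *Let $\psi_2$ satisfy* (3), *and let $H\succeq0$ be nonzero.*

1. *If $R_+^{-1}=R^{-1}+\psi_2$, then $D(M,R_+)\le D(M,R)+a-K\ln2$.*
2. *If $R_+^{-1}=R^{-1}-H/(2\langle H,R\rangle)$, then $R_+\succ0$ and*
$$D(M,R_+)\le D(M,R)-\frac{\langle H,M\rangle}{2\langle H,R\rangle}+\ln2 .$$

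*Proof.* Adding $A$ to $R^{-1}$ changes $D$ by $\langle A,M\rangle-\ln\det(I+\tilde A)$, where $\tilde A=R^{1/2}AR^{1/2}$.

1. The eigenvalues of $\tilde A$ lie in $[0,1]$ and sum to at least $K$. Use $\ln(1+t)\ge t\ln2$ on $[0,1]$.
2. The eigenvalues of $\tilde A$ are nonpositive and sum to $-1/2$. Hence $I+\tilde A\succ0$ and $\det(I+\tilde A)\ge1/2$. □

*Proof of the upper bound in Theorem 1.2.* Condition (1) holds by Lemma 3. We use a single certificate, with $\epsilon=\delta/(3\sqrt K)$. Note that $M\preceq\lambda R$ implies $v\le\lambda\langle\phi_2R\phi_2,M\rangle\le\lambda a$.

Under (A2), take the $R$ given there and $K=\lceil\kappa\rceil$. Then $a\ge K$, so $v\le\kappa a\le a^2$.

Under (A3), take $R=x_0$ and $K=\lceil9(1+\Lambda)\rceil$. Each eigenvalue $\lambda$ of $R^{-1}M$ satisfies $\lambda-1-\ln\lambda\le2\Lambda$, so $\lambda\le2+4\Lambda$. Lemma 5.1 and $D\ge0$ give $a\ge K\ln2-2\Lambda\ge2+4\Lambda$. Again $v\le a^2$.

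In both cases, (4) gives $\|\phi\|_M\le\langle\psi,M\rangle$ for all $M\in X\cup Y$. Apply the Chernoff bound, using Lemma 3.3 with $|t|=\epsilon/(4\langle\psi,M\rangle)$. The quadratic test defined by $(\phi,\tau)$ errs with probability at most $e^{-n\epsilon^2/8}=e^{-n\delta^2/(72K)}$. □

## 3. Successive refinement and extensions to other distributions

We now let the data choose $R$. Gaussianity plays no role in this step. We only assume that we observe i.i.d. random matrices $S_1,\dots,S_n\succeq0$ with mean $M\in X\cup Y$, and that for a known $\beta\ge1$,
$$\operatorname{Var}\langle\phi,S_1\rangle\le\beta\|\phi\|_M^2\qquad\text{for all symmetric }\phi.\tag{5}$$
This condition survives the padding described after (1). For Gaussians it holds with $S_i=z_iz_i^\top$ and $\beta=2$. It also holds for affine images of vectors with independent standardized coordinates and bounded fourth moments.

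**Theorem 6.** *Assume* (1) *with $0<\delta\le1$, and fix any $R_0\succ0$. There is a test, depending only on $X,Y,R_0,\beta$ and $n$, whose error probability under any law satisfying* (5) *is at most*
$$C\exp\Big(-c\,\frac{m^2\delta^2}{m+D(M,R_0)}\Big),\qquad m=n/\beta .$$

The idea is that a bad certificate shows how to lower $D(M,R)$ by order $K$, at the cost of $O(\beta)$ observations. This cannot go on for long.

Several ingredients are borrowed. Iterative rescaling appears in outlier removal [6] and in private covariance estimation [10]. Medians of means go back to [12]. Reusing a holdout sample by counting its possible answers is the description-length argument of [2, 7].

**The test.** Let $\ell=\lceil2^{10}\beta\rceil$, and let $T$ be the largest odd integer with $4T\ell\le n$. We may assume $T\ge1$, since otherwise the theorem is trivial. Then $T\ge cm$. Average $3T$ disjoint blocks of $\ell$ observations to obtain the *holdout* $U_1,\dots,U_T,U'_1,\dots,U'_T$ and the *probes* $V_1,\dots,V_T$. At least $n/4$ observations remain.

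For each $K\in\{1,2,4,\dots\}$ with $K\le T$, start from $R=R_0$ and carry out the following for $t=1,\dots,T$.

1. Find the largest $\epsilon\in\{1,\frac12,\frac14,\dots\}$ for which an $(R,K,\epsilon)$-certificate exists, and take the certificate of least Euclidean norm. Compute
$$\hat a=\operatorname{median}_j\langle\psi_2,U_j\rangle,\qquad\hat v=\operatorname{median}_j\operatorname{tr}(\phi_2U_j\phi_2U'_j).$$
2. If $\hat v\le2^{10}\hat a^2$, return the certificate and end this run.
3. Otherwise, if $\hat a\le K/4$, add $\psi_2$ to $R^{-1}$.
4. Otherwise, put $H=\phi_2V_t\phi_2$ and subtract $H/(2\langle H,R\rangle)$ from $R^{-1}$. If $H=0$, do nothing.

Among the returned certificates, select one with the largest $\epsilon$. From the remaining observations, form as many disjoint groups of size $\lceil2^{16}\beta/\epsilon^2\rceil$ as possible. A group with average $\bar S$ votes for $H_X$ if $\langle\phi,\bar S\rangle\le\tau$, and for $H_Y$ otherwise. The majority decides. If there is a tie or no certificate, accept $H_X$.

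Altogether the test computes at most $T(1+\log_2T)$ certificates.

*Proof of Theorem 6.* Let $U$ be any block average, and let $A\succeq0$ be independent of it. By (5) and Chebyshev's inequality,
$$\mathbb P\big(\tfrac12\langle A,M\rangle\le\langle A,U\rangle\le2\langle A,M\rangle\big)\ge1-2^{-8}.\tag{6}$$

1. *The holdout estimates are accurate.* Consider a fixed certificate. By (6), $\langle\psi_2,U_j\rangle\in[a/2,2a]$ with probability at least $1-2^{-8}$. Next apply (6) to $U_j'$ with $A=\phi_2U_j\phi_2$, and to $U_j$ with $A=\phi_2M\phi_2$. This shows that $\operatorname{tr}(\phi_2U_j\phi_2U_j')\in[v/4,4v]$ with probability at least $1-2^{-7}$. A median leaves an interval only if at least half of its terms do. Hence
$$a/2\le\hat a\le2a,\qquad v/4\le\hat v\le4v\tag{7}$$
fails with probability at most $2\cdot2^T2^{-7T/2}$.

   Now condition on all the probes. The certificate at step $t$ is determined by $K$ and by the $t-1$ earlier choices between rules 3 and 4. So every certificate encountered belongs to a list of at most $T2^T\le4^T$ certificates, and this list does not depend on the holdout. Thus (7) holds for all of them, except with probability $2\cdot2^{-T/2}$. On this event, every returned certificate satisfies
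$$v\le2^{14}a^2.\tag{8}$$

2. *One run returns a certificate with a large $\epsilon$.* Write $D_0=D(M,R_0)$. Let $K$ be the smallest element of $\{1,2,4,\dots\}$ that exceeds $20D_0/T$, so that $K\le1+40D_0/T$. If $K>T$, then $D_0>T^2/40$, and the theorem is trivial for $C$ large enough. So assume $K\le T$, and consider the run with this $K$.

   Call step $t$ *regular* if its certificate satisfies
$$\langle\phi_2M\phi_2,V_t\rangle\ge v/2\qquad\text{and}\qquad\langle\psi_2,V_t\rangle\le2a .$$
The certificate is determined by the holdout and $V_1,\dots,V_{t-1}$. Given these, (6) shows that step $t$ is irregular with probability at most $2^{-7}$. By the Azuma–Hoeffding inequality, there are at most $T/8$ irregular steps, except with probability $e^{-T/40}$.

   Suppose that this event and (7) hold, but the run returns nothing. We follow $D(M,R)$ using Lemma 5.

   Under rule 3 we have $a\le K/2$. So $D$ falls by at least $K(\ln2-\frac12)\ge K/6$.

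   Under rule 4 we have $a>K/8$ and $v>2^6a^2$, so $v>8Ka$. If the step is regular, then $\langle H,M\rangle\ge v/2$, and by (3),
$$\langle H,R\rangle=\langle\phi_2R\phi_2,V_t\rangle\le\langle\psi_2,V_t\rangle\le2a .$$
So $D$ falls by at least $v/(8a)-\ln2\ge K/6$. If the step is irregular, $D$ rises by at most $\ln2$.

   After $T$ steps, therefore,
$$0\le D(M,R)\le D_0-\frac{7T}{8}\cdot\frac K6+\frac T8\ln2\le D_0-\frac{TK}{20}<0,$$
which is a contradiction. Hence the run returns a certificate. By Proposition 4, the selected certificate has
$$\epsilon^2\ge\frac{\delta^2}{36\,(1+40D_0/T)}.\tag{9}$$

3. *The vote is correct.* Condition on the holdout and the probes, and suppose that (8) and (9) hold. By (4), $\|\phi\|_M\le2^7\langle\psi,M\rangle$. By (2), (5) and Chebyshev's inequality, each group votes wrongly with probability at most $1/4$. There are $J\ge cm\epsilon^2-1$ groups, so the vote errs with probability at most $e^{-J/8}$.

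Adding the three failure probabilities, and using (9), $T\ge cm$ and $\delta\le1$, proves the theorem. □

*Proof of the remaining upper bounds.* Under (A3), apply Theorem 6 with $R_0=x_0$, so that $D(M,R_0)\le2\Lambda$. The better of this test and the quadratic test built from (A2) gives the upper bound in Theorem 1.1.

For Theorem 2.1, take $R_0=\kappa R$ with $R$ as in (A2). Then $D(M,R_0)\le(d+1)\ln\kappa$.

For Theorem 2.3, let $R_0$ be the average of $z_iz_i^\top$ over the first half of the sample. After multiplication by a random sign, $M^{-1/2}z$ is centered, isotropic and sub-Gaussian with a universal constant. For $n\ge Cd$, it follows that $M/2\preceq R_0\preceq2M$ except with probability $2e^{-cn}$ [16, Theorem 4.6.1]. On this event $D(M,R_0)\le d+1$, and we apply Theorem 6 to the second half of the sample. □

## 4. Lower bounds

The hard problem is a classical one. Two Gaussian samples have proportional covariance matrices of unknown shape, and we must decide between two values of the proportionality constant.

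Fix integers $p\ge400$ and $1\le k\le p$. Let $\delta\le1/10$ and $\eta=4\delta/\sqrt p$, so that $\eta\le1/50$. Define
$$\mathcal S=\{\Sigma:\ I_p\preceq\Sigma\preceq(10p/k)I_p,\ \operatorname{tr}\Sigma\le10p\}.$$
In dimension $2p$, let $X$ and $Y$ be the sets of mean parameters of
$$\{N(0,\Sigma\oplus\Sigma):\Sigma\in\mathcal S\}\qquad\text{and}\qquad\{N(0,e^{\eta}\Sigma\oplus e^{-\eta}\Sigma):\Sigma\in\mathcal S\}.$$
Both sets are convex and compact.

We use two standard facts.

- For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the events $\sigma_{\max}>\sqrt a+\sqrt b+t$ and $\sigma_{\min}<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$ [5, Theorem II.13].
- The two error probabilities of any test between laws $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$, and also to at least $\frac12(1-h^2(P,Q))^2$ [15, Section 2.4].

**Proposition 7.** *The pair $(X,Y)$ has the following properties.*

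1. *It belongs to $\mathcal H(\delta,\,12p/k,\,10p)$.*
2. *If $k\ge64n$, then $\mathcal R_n(X,Y)\ge\frac1{16}\exp(-1152\,nk\delta^2/p)$.*
3. *If $k=1$, then $\mathcal R_n^{\rm quad}(X,Y)\ge c\exp(-Cn\delta^2/p)$.*

*Proof.*

1. Take the members of $X$ and $Y$ indexed by $\Sigma$ and $\Sigma'$, and let $e^{t_i}$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. The affinity of $N(0,1)$ and $N(0,e^t)$ is $\cosh(t/2)^{-1/2}$. Since $\ln\cosh$ is even and convex,
$$-\ln(1-h^2)=\frac12\sum_{i=1}^p\Big[\ln\cosh\frac{\eta+t_i}2+\ln\cosh\frac{\eta-t_i}2\Big]\ge p\ln\cosh\frac\eta2\ge\frac{p\eta^2}9 .$$
The right side equals $16\delta^2/9\ge-\ln(1-\delta^2)$, which gives (A1). Condition (A2) holds with $R=e^{-\eta}I$, because $10e^{2\eta}\le12$.

   All the covariance matrices have determinant at least $1$ and trace at most $20p\cosh\eta$. Their divergence from the standard Gaussian is therefore at most $10p\cosh\eta-p\le10p$, which gives (A3).

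2. Give $\Sigma$ the law of $I+\Xi\Xi^\top/k$, where $\Xi$ is a standard Gaussian $p\times k$ matrix. (Random nuisance covariances are used for other lower bounds in [17].) If $\|\Xi\|\le3\sqrt p$, then $\Sigma\in\mathcal S$. This fails with probability at most $e^{-p/2}$.

   Arrange the data as a $p\times2n$ matrix $Z$. Its first $n$ columns are the first halves of the observations, and its last $n$ columns are the second halves. Put $F=e^{\eta/2}I_n\oplus e^{-\eta/2}I_n$. Under the two mixtures, $Z$ is distributed as
$$N+\Xi G/\sqrt k\qquad\text{and}\qquad(N+\Xi G/\sqrt k)F,$$
where $N$ and $G$ are independent standard Gaussian matrices of sizes $p\times2n$ and $k\times2n$.

   Let $U=G^\top G/k$ and $\Gamma=I+U$. Given $G$, the rows of $Z$ are i.i.d. $N(0,\Gamma)$ in the first case and i.i.d. $N(0,F\Gamma F)$ in the second. The two mixtures are therefore images, under one Markov kernel, of the law $\mu_0$ of $\Gamma$ and the law $\mu_1$ of $F\Gamma F$. It suffices to bound the testing error between $\mu_0$ and $\mu_1$.

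   With $\nu=(k-2n-1)/2$, the Wishart formula shows that $\mu_0$ has density
$$f_0(\Gamma)\propto\det(\Gamma-I)^\nu e^{-k\operatorname{tr}\Gamma/2},\qquad\Gamma\succ I .$$
Since $\det F=1$, the density of $\mu_1$ is $f_1(\Gamma)=f_0(F^{-1}\Gamma F^{-1})$. Set $E=F^2-I$. Then $F^{-1}\Gamma F^{-1}-I=F^{-1}(U-E)F^{-1}$, and
$$\|E\|\le2\eta,\qquad\|E\|_F^2\le8n\eta^2,\qquad 0\le\operatorname{tr}E=\operatorname{tr}(F^{-2}-I)\le2n\eta^2 .$$

   The event $\mathcal A=\{\frac14I\preceq U\preceq\frac94I\}$ has $\mu_0$-probability at least $1-2e^{-k/32}\ge1/2$. On $\mathcal A$ we have $\|U^{-1/2}EU^{-1/2}\|\le1/2$. Using $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$, we obtain
$$\begin{aligned}\ln\frac{f_0}{f_1}(\Gamma)&=-\nu\ln\det(I-U^{-1/2}EU^{-1/2})+\frac k2\langle F^{-2}-I,I+U\rangle\\&\le\nu\langle E,U^{-1}\rangle+16\nu\|E\|_F^2+\frac k2\langle F^{-2}-I,I+U\rangle .\end{aligned}$$
Given $\mathcal A$, the law of $U$ is invariant under orthogonal conjugation. The conditional means of $U^{-1}$ and $U$ are thus multiples of $I$, with factors at most $4$ and $9/4$. Consequently,
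$$\mathrm{KL}\big(\mu_0(\cdot\mid\mathcal A)\,\|\,\mu_1\big)\le\ln2+\frac k2\Big(8+128+\frac{13}2\Big)n\eta^2\le\ln2+72kn\eta^2 .$$

   Since $\mu_0\ge\frac12\mu_0(\cdot\mid\mathcal A)$, the two errors of any test between the mixtures sum to at least $\frac18e^{-72kn\eta^2}$. Removing the event $\Sigma\notin\mathcal S$ gives
$$\mathcal R_n\ge\tfrac18e^{-72kn\eta^2}-2e^{-p/2}.$$
Finally, $72kn\eta^2=1152\,nk\delta^2/p\le12n\le p/5$. So the second term is at most half of the first.

3. A quadratic test thresholds $\sum_i Q(\omega_i)$, where $Q(\omega)=\omega^\top A\omega+2b^\top\omega$. We may assume $Q\ne0$, as otherwise the risk is $1$. Let $A_1,A_2$ be the diagonal $p\times p$ blocks of $A$, and let $\lambda=\max_j\|A_j\|$. Let $w$ be a unit eigenvector at which this maximum is attained.

   Consider the members of $X$ and $Y$ indexed by $\Sigma=I+p\,ww^\top\in\mathcal S$. The two means of $Q$ differ by at most $(e^\eta-e^{-\eta})\lambda\operatorname{tr}\Sigma\le6\eta\lambda p$. Both standard deviations are at least $\sqrt2e^{-\eta}(1+p)\lambda\ge\lambda p$.

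   Wherever the threshold lies, one of these two laws therefore has the following property. The test errs whenever $\sum_i\xi_i>3\eta n$, where $\xi_i$ is the standardized value of $Q(\omega_i)$, with a suitable common sign.

   Let $\xi$ be the sum of any $r$ of the $\xi_i$, divided by $\sqrt r$. By Lemma 3.3, $\mathbb E\xi^4\le15$. Hölder's inequality gives $\mathbb E\xi_+=\frac12\mathbb E|\xi|\ge1/8$, and the Paley–Zygmund inequality gives $\mathbb P(\xi>1/16)\ge2^{-8}$.

   If $r\le(48\eta)^{-2}$, then $\sqrt r/16\ge3\eta r$. Since $\eta\le1/50$, the sample can be split into at most $1+Cn\eta^2$ blocks of such sizes. By independence,
$$\mathbb P\Big(\sum_i\xi_i>3\eta n\Big)\ge2^{-8(1+Cn\eta^2)}.$$
As $\eta^2=16\delta^2/p$, the claim follows. □

*Proof of the lower bounds in Theorems 1 and 2.* We have $h(N(0,1),N(0,2))>1/10$. So there are two centered univariate Gaussians at Hellinger distance exactly $\delta$ whose variances differ by a factor of at most $2$. They form a pair in $\mathcal H(\delta,2,1)$, with risk at least $\frac12(1-\delta^2)^{2n}$. This proves each lower bound of Theorem 1 when the denominator of its exponent is below $10^4$.

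If $K=\min\{\kappa,1+\Lambda/n\}\ge10^4$, take $k=64n$ and $p=k\lfloor K/1280\rfloor$. Then $p\ge400$, $12p/k\le\kappa$ and $10p\le nK/2\le\Lambda$. Proposition 7.2 gives the lower bound in Theorem 1.1.

If $K=\min\{\kappa,1+\Lambda\}\ge10^4$, take $k=1$ and $p=\lfloor K/20\rfloor$. Then $12p\le\kappa$ and $10p\le\Lambda$. Proposition 7.3 gives the lower bound in Theorem 1.2.

For Theorem 2.2, use the univariate pair if $d<800n$. Otherwise use Proposition 7.2 with $k=64n$ and $p=\lfloor d/2\rfloor$. In both cases, append independent standard Gaussian coordinates to reach dimension $d$. □

Overall, the picture of GJN is restored once $n\ge C\min\{\Lambda,d\}$. In that range, our tests attain the exponent of the closest pair up to a constant, for every individual pair of hypotheses at Hellinger distance at most $1/10$. For smaller samples, the unknown covariance has a cost that no two-point comparison detects, and successive refinement attains the optimal worst-case order of that cost. The final matrix $R$ need not be a good estimate of $M$. It only has to produce one detector whose noise is comparable to its margin divided by $\epsilon$.

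Two questions remain. First, Theorem 1 is sharp in $(n,\delta,\kappa,\Lambda)$, but Theorem 2 leaves a factor $\ln\kappa$ in the exponent. We do not know whether $O(\delta^{-2}+\sqrt d/\delta)$ observations suffice with no bound on the conditioning. Second, for small samples our optimality statement is a worst-case one. It would be interesting to know whether convex optimization can attain the minimax exponent of each individual pair in that range.
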